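# Analysis of Bandwidth Selection for the Gaussian Kernel: The Optimal $\ell_1$ Factor Is $3-\Theta(1/\ln d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a data-driven bandwidth can approach the best bandwidth of the Gaussian kernel density estimator, under the expected $\ell_1$ error and with no assumption on the density. Devroye and Lugosi showed that a factor of $3$ is achievable. We prove that the optimal factor in dimension $d$ is $3-\Theta(1/\ln d)$. Our analysis has two parts. In the first part, we construct a selector with factor $3-c/\ln(2d)$ for all densities, so the factor $3$ can be improved in every dimension. In the second part, we show that every selector has factor at least $3-C/\ln(2d)$ for some density, so no constant below $3$ is valid in all dimensions.

**Index Terms:** Density estimation, bandwidth selection, oracle inequality, hypothesis selection

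## I. Introduction

The kernel method [1], [2] estimates a probability density function (pdf) by smoothing the empirical distribution of independent samples. It is a building block of many classification, clustering and generative methods, and it is most often used with the Gaussian kernel. Its accuracy is governed by the bandwidth. Since the best bandwidth depends on the unknown pdf, it has to be replaced by one computed from the samples. The cost of this replacement is measured by the ratio of the resulting error to the error of the best bandwidth.

The achievable ratio depends on the error criterion. Under the $\ell_2$ criterion, cross validation has asymptotic ratio $1$ for every bounded pdf [3]. The $\ell_1$ criterion is defined for every pdf and controls the estimated probabilities of all events. Under this criterion, ratio $1$ has been obtained with smoothness and tail conditions [4], [5]. Without such conditions, Devroye and Lugosi [6], [7] obtained the factor $3$ by adapting the minimum distance method of Yatracos [8]. See [9], [10] for discussions of this problem and [11] for related oracle inequalities. We know of no published result that either improves this factor for the Gaussian kernel or shows that it is needed.

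More is known about selection from an arbitrary list of $M$ densities. The best factor that holds with high probability is $3$, and it drops to $2$ if the output may lie outside the list [12], [13]. In expectation, randomized selection achieves $2$ when $M=2$ [14], and the optimal factor for general $M$ is $3-2/M$ [15]. These results do not settle bandwidth selection. The number of candidate bandwidths grows with the sample size, so the gain $2/M$ disappears. Moreover, the lower bounds use specially designed lists, whereas kernel estimates are all smoothings of one sample.

In this paper, we show that the optimal factor $C^*(d)$ for the Gaussian kernel, under the criterion of [6], satisfies
$$
3-\frac{C}{\ln(2d)}\le C^*(d)\le 3-\frac{c}{\ln (2d)}\qquad\text{for all } d\ge1, \tag{1}
$$
in which $c,C>0$ are universal constants. In view of the formula $3-2/M$, the continuum of Gaussian bandwidths behaves like a list of about $\ln d$ arbitrary densities.

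For the upper bound, a factor close to $3$ can only arise if there are many equally good bandwidths whose errors are almost disjoint. We show that the biases then behave additively when the kernel variances are added. Sums of $k$ variances therefore produce exponentially many distinguishable functions. On the other hand, the number of distinguishable variances in the relevant range is polynomial in $d$ and $k$. This is the source of $\ln d$. A separate argument shows that a large random error already gives a factor below $3$.

For the lower bound, we use the fact that in high dimension, smoothing a scale mixture of Gaussians acts almost isometrically as a shift of the mixing function. Periodic mixing functions can then detect about $\ln d$ binary digits of the kernel variance.

Section II defines the problem. Sections III and IV state the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

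## II. Gaussian Kernel Density Estimator

Let $X_1,\ldots,X_N$ be i.i.d. with pdf $f$ on $\mathbb R^d$. Denote by $G_t$ the pdf of $\mathcal N(0,tI_d)$. The estimator is
$$
\hat f_t(x)=\frac1N\sum_{i=1}^N G_t(x-X_i).
$$
We refer to the variance $t$ as the bandwidth. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\langle u,v\rangle=\int uv$, and $u\wedge v=\min\{u,v\}$. Let $T_tv=G_t\star v$, with $T_0$ the identity. These operators are positive, preserve integrals, contract $\|\cdot\|$, and satisfy $T_sT_t=T_{s+t}$. Define
$$
R_N(t)=\mathbb E\|\hat f_t-f\|,\qquad S_N(t)=\mathbb E\|\hat f_t-T_tf\|,\qquad R_N^*=\inf_{t>0}R_N(t).
$$
A selector is a sequence of positive measurable functions $H=H_N$ of the samples and, possibly, of independent random numbers. The optimal factor is
$$
C^*(d)=\inf_H\ \sup_f\ \limsup_{N\to\infty}\frac{\mathbb E\|\hat f_H-f\|}{R_N^*},
$$
in which the supremum is over all pdfs on $\mathbb R^d$.

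We use the following standard facts; see [10], [16].

**Lemma 1.** *For every pdf $f$:*

*(a) $\max\{\|T_tf-f\|,S_N(t)/2\}\le R_N(t)\le\|T_tf-f\|+S_N(t)$, and $S_N$ is nonincreasing.*

*(b) $\|G_s-G_t\|\le\sqrt d\,|\ln(s/t)|$. With probability at least $1-1/N$, all $t\in[N^{-3},N^3]$ satisfy $\big|\|\hat f_t-f\|-R_N(t)\big|=O(\sqrt{\ln N/N})$, with a constant depending only on $d$.*

*(c) If $m\le N$, then $R_N(t)\le R_m(t)\le R_N(t)+(1-m/N)S_m(t)$.*

*(d) For large $N$, $R_N^*\ge c_fN^{-2/5}$ with $c_f>0$, and the infimum defining $R_N^*$ can be restricted to $[N^{-3},1]$.*

*Proof.* See Appendix A. ∎

## III. Upper Bound

### A. An inequality for Gaussian smoothing

Two biases of norm at most $1$ are at distance at most $2$. The following theorem limits how often this can be nearly tight.

**Theorem 1.** *There is a universal constant $c_0\in(0,1/2]$ with the following property. Let $g$ be integrable on $\mathbb R^d$ and let $b_t=T_tg-g$. Let $s,t$ be independent with a common finitely supported distribution on $(0,\infty)$. If $\|b_t\|\le B$ on its support, then*
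$$
\mathbb E\|b_s-b_t\|\le\Big(2-\frac{c_0}{\ln(2d)}\Big)B.
$$

*Proof.* See Appendix B. ∎

The bound does not depend on the number or the range of the bandwidths. This is why the gain survives as $N\to\infty$.

### B. The selector

Fix a small constant $\varepsilon$ and let $m=\lfloor(1-4\varepsilon)N\rfloor$. Split the samples into a block of size $\lfloor(1-3\varepsilon)N\rfloor$, a block of size $\lfloor2\varepsilon N\rfloor$, and a validation block containing the rest. Take $\mathrm{Poi}(m)$ points $\Pi$ from the first block and $\mathrm{Poi}(\varepsilon m)$ points $\Pi'$ from the second. If a block is too small, output $H=1$. This event has exponentially small probability, so we treat $\Pi$ and $\Pi'$ as independent Poisson processes. Define
$$
\mathcal T=\{(1+1/N)^{-k}:k=0,1,\ldots\}\cap[N^{-3},1],\qquad \zeta=\frac{(\ln N)^{d+2}}{\sqrt N},
$$
$$
F_t=\frac1m\sum_{X\in\Pi}G_t(\cdot-X),\qquad e_t=\|F_t-f\|.
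$$
The selector uses two statistics. The score $L_t$ is an approximate lower bound on $e_t$, and $Z_t$ measures the random error.

**Lemma 2.** *There is a universal constant $\kappa\in(0,1]$ such that the following holds with $\varepsilon=\kappa/60$. For every positive integer $M$, there are statistics $L_t,Z_t\ge0$, $t\in\mathcal T$, such that for $N\ge N_0(d,M)$ and every $f$, with probability at least $1-1/N$, all $s,t\in\mathcal T$ satisfy*
$$
L_s\le(1+1/\ln N)\,e_s+O(\zeta), \tag{2}
$$
$$
(1-1/\ln N)\,e_s\le L_s+2e_t-\kappa Z_t+O(\zeta), \tag{3}
$$
$$
|e_t-R_m(t)|=O(\zeta),\qquad S_m(t)\le2Z_t+O(\zeta). \tag{4}
$$
*On the same event, for all $t_1,\ldots,t_M\in\mathcal T$ and $r=\min_jt_j$, there is an integrable $g$ with*
$$
\max_j\|F_{t_j}-g\|+\|F_r-T_rg\|\le\max_jL_{t_j}+2Z_r+O(\zeta). \tag{5}
$$
*The implied constants depend only on $d$ and $M$.*

*Proof.* See Appendix C-A, which also defines the statistics. ∎

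Set $\delta_0=c_0/\ln(2d)$, $M=\lceil16/\delta_0\rceil$ and $\eta=\kappa\delta_0/100$. Let $t_0$ minimize $L_t$, let $\ell=L_{t_0}$, and define
$$
\mathcal J=\{t\in\mathcal T:\ L_t+\kappa Z_t/2\le(1+\eta)\ell\}.
$$
If $\mathcal J$ is empty, set $H=t_0$. Otherwise, let $p$ be a distribution on $\mathcal J$ that minimizes
$$
\max_{t\in\mathcal J}\sum_{s\in\mathcal J}p_s\|F_s-F_t\|. \tag{6}
$$
With probability $1/2$ set $H=t_0$, and with probability $1/2$ draw $H$ from $p$.

**Theorem 2.** *There are a universal constant $c>0$ and constants $A_d$ such that, for all $d\ge1$, $N\ge2$ and all pdfs $f$, this selector satisfies*
$$
\mathbb E\|\hat f_H-f\|\le\Big(3-\frac c{\ln(2d)}\Big)\inf_{N^{-3}\le t\le1}R_N(t)+A_d\frac{(\ln N)^{d+2}}{\sqrt N}. \tag{7}
$$
*Consequently, $C^*(d)\le3-c/\ln(2d)$.*

*Proof.* See Appendix C. ∎

Without the term $-\kappa Z_t$, inequalities (2) and (3) are the usual route to the factor $3$. That term handles the case in which the best bandwidth has a noticeable random error. It also pays for the splitting of the samples. In the remaining case, (5) supplies a function $g$ to which Theorem 1 applies. We cannot simply take $g=f$, because $f$ may contain fine oscillations that no score can detect.

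## IV. Lower Bound

We now show that the improvement in Theorem 2 has the right order.

**Theorem 3.** *There is a universal constant $C$ such that, for every $d$ and every selector $H$,*
$$
\limsup_{N\to\infty}\frac{\mathbb E\|\hat f_H-f\|}{R_N^*}\ge3-\frac C{\ln(2d)}
$$
*for all $f$ in a dense $G_\delta$ subset of the pdfs with the $\ell_1$ metric.*

*Proof.* See Appendix D. ∎

The construction is based on the function
$$
\Lambda(a)=\sum_{i\ge1}\big|a/2^i\big|_{\mathbb Z}, \tag{8}
$$
in which $|x|_{\mathbb Z}$ is the distance from $x$ to the nearest integer. For integers $k>j\ge0$,
$$
\Lambda(2^j)=1,\qquad\Lambda(2^k-2^j)=2-2^{1-(k-j)}.
$$
We build a pdf whose smoothings at bandwidths $s$ and $t$ are, after rescaling, at distance about $\Lambda(s-t)$. The bandwidths $2,4,\ldots,2^M$, with $M$ of order $\ln d$, then have bias $1$ and are mostly at distance nearly $2$ from each other.

Next we add undetectable spikes and holes, as in [12], [15], which favor one of these bandwidths. That bandwidth has error about $1$, while any choice made from the samples has average error about $3$. Theorems 2 and 3 together give (1).

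## V. Conclusion

We have determined the order of the gap between $3$ and the optimal factor for Gaussian bandwidth selection under the expected $\ell_1$ error. Firstly, the gap is positive in every dimension, without any condition on the pdf. Secondly, it vanishes at the rate $1/\ln d$.

The constants are not optimized, and the lower bound is informative only for very large $d$. The selector is not designed to be computationally efficient, and our results do not give the exact value of $C^*(d)$ for a fixed $d$.

## Appendix A: Proof of Lemma 1

(a) The inequalities follow from Jensen's inequality and the triangle inequality. Monotonicity follows from $\hat f_{t+s}-T_{t+s}f=T_s(\hat f_t-T_tf)$.

(b) Writing $G_t'$ for the derivative in $t$,
$$
\|G_t'\|=\frac{\mathbb E|\chi_d^2-d|}{2t}\le\frac{\sqrt{d/2}}t. \tag{9}
$$
This gives the first claim. Replacing one sample changes $\|\hat f_t-f\|$ by at most $2/N$. The second claim follows from McDiarmid's inequality on a geometric grid with ratio $1+1/N$.

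(c) The estimator with $N$ samples is the average of the estimators over all subsets of size $m$, which gives the first inequality. Let $\hat f_t^{(m)}$ use the first $m$ samples. Given these samples, the mean of $\hat f_t-f$ is
$$
(\hat f^{(m)}_t-f)-(1-m/N)(\hat f^{(m)}_t-T_tf).
$$
Jensen's inequality gives the second inequality.

(d) Evaluating Fourier transforms at a small fixed nonzero frequency gives $\|T_tf-f\|\ge c_f\min\{t,1\}$. This handles $t\ge N^{-2/5}$.

For smaller $t$, part (a) gives $R_N(t)\ge S_N(N^{-2/5})/2$. Passing to the first marginal $f_1$ can only decrease $S_N$. The central limit theorem at Lebesgue points of $f_1$ and Fatou's lemma then bound $\liminf N^{2/5}S_N(N^{-2/5})$ below by a positive multiple of $\int\sqrt{f_1}$.

Finally, $R_N^*\to0$ by the consistency of the kernel estimator for every pdf [16], while $R_N(t)\ge c_f$ for $t>1$. For $t<N^{-3}$, $\hat f_t$ puts mass at least $3/4$ on a set of volume $O(N^{-1/2})$, so its error is at least $1$ for large $N$. ∎

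## Appendix B: Proof of Theorem 1

Assume $B=1$. Let $s,s',t,t'$ be independent with the given distribution, and define
$$
\delta(s,t)=2-\|b_s-b_t\|\ge0,\qquad\delta=\mathbb E\,\delta(s,t).
$$
The support is finite, so $\delta>0$. We need to show $\delta\ge c_0/\ln(2d)$, and may assume $\delta\le10^{-4}$. We will use
$$
\|v-w\|=\|v\|+\|w\|-2\|v^+\wedge w^+\|-2\|v^-\wedge w^-\|, \tag{10}
$$
which in particular gives
$$
\|b_s^+\wedge b_t^+\|+\|b_s^-\wedge b_t^-\|\le\delta(s,t)/2. \tag{11}
$$

**Consequences of commutativity.** Since $b_{s+t}=b_s+T_sb_t=b_t+T_tb_s$, we have $T_sb_t-T_tb_s=b_t-b_s$. Hence
$$
\|T_sb_t\|\ge1-\delta(s,t). \tag{12}
$$
Let $V=T_sb_t^++T_tb_s^-$ and $V'=T_sb_t^-+T_tb_s^+$. Then $V-V'=b_t-b_s$ and $\|V\|+\|V'\|\le2$. Thus $E_{s,t}=V\wedge V'$ has norm at most $\delta(s,t)/2$. Since $V=(b_t-b_s)^++E_{s,t}$, we obtain
$$
T_sb_t^+\le b_t^++b_s^-+E_{s,t},\qquad\|T_tb_s^-\wedge T_sb_t^-\|\le\delta(s,t)/2. \tag{13}
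$$

**Bound of the overlap after smoothing.** For $a\ge0$, let $W_a=T_ab_t^+\wedge T_ab_{t'}^+$. By (11) and (13),
$$
W_s\le b_s^-+E_s,\qquad E_s=b_t^+\wedge b_{t'}^++E_{s,t}+E_{s,t'},\qquad\mathbb E\|E_s\|\le3\delta/2.
$$
Suppose $s\le s'$. Positivity gives $T_{s'-s}W_s\le W_{s'}$. Therefore
$$
T_{s'}W_s\le T_{s'}b_s^-+T_{s'}E_s\qquad\text{and}\qquad T_{s'}W_s\le T_sW_{s'}\le T_sb_{s'}^-+T_sE_{s'}.
$$
Taking the minimum, integrating, and using (13),
$$
\|W_s\|\le\delta(s,s')/2+\|E_s\|+\|E_{s'}\|.
$$
The right hand side is symmetric in $s,s'$, so $\mathbb E\|W_{s\wedge s'}\|\le7\delta/2$. Replacing $g$ by $-g$ gives the same bound for negative parts. Since $(T_ab_t)^\pm\le T_ab_t^\pm$ and $\|T_{s\wedge s'}b_t\|\ge\|T_sb_t\|$, (10) and (12) yield
$$
\mathbb E\big[2-\|T_{s\wedge s'}(b_t-b_{t'})\|\big]\le16\delta.
$$
Let $r$ be a median of $s$. The quantity $2-\|T_a(b_t-b_{t'})\|$ is nonnegative and nondecreasing in $a$, and $\mathrm P(s\wedge s'\ge r)\ge1/4$. Hence
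$$
\mathbb E\big[2-\|T_r(b_t-b_{t'})\|\big]\le64\delta. \tag{14}
$$

**Restriction of the range.** We need a strong converse inequality in the sense of [17], with explicit dependence on $d$. For $t$ in the support,
$$
\|b_a-b_{a'}\|\le3d\,|a-a'|/t\qquad\text{for all }a,a'\ge t. \tag{15}
$$
To prove it, let $u(a)=T_ag$. By (9) and $G_a''=G'_{a/2}\star G'_{a/2}$, we have $\|G_a''\|\le2d/a^2$. Since $u''(a+t)-u''(a)=G_a''\star b_t$ and $u''(a)\to0$ as $a\to\infty$, for $a\ge t$ we have
$$
\|u''(a)\|\le\sum_{k\ge0}\frac{2d}{(a+kt)^2}\le\frac{4d}{t^2}.
$$
Taylor's formula gives $t\|u'(a)\|\le\|u(a+t)-u(a)\|+2d\le3d$, which proves (15).

If $s\le r/(6d)$ and $t\ge r$, then $\|T_tb_s\|=\|b_{t+s}-b_t\|\le1/2$, so $\delta(s,t)\ge1/2$ by (12). It follows that $\mathrm P(s\le r/(6d))\le4\delta$, and the interval $(r/(6d),r]$ has probability at least $1/3$.

From now on, all bandwidths are conditioned to lie in this interval. Then
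$$
\mathbb E\,\delta(s,t)\le9\delta,\qquad\mathbb E\|T_r(b_t-b_{t'})\|\ge2-576\delta. \tag{16}
$$

**Bound of $\|T_sb_t-b_t\|$.** For $s\le s'\le r$, contraction gives
$$
\|u(r-s)-u(r-s')\|=\|T_{r-s'}b_{s'-s}\|\ge\|T_{r+s}b_{s'-s}\|=\|T_r(b_{s'}-b_s)\|.
$$
It also gives $\|u(r+t)-u(r-s)\|\le\|b_{s+t}\|$.

The energy inequality [18] states that $2\mathbb E|X-Y|\ge\mathbb E|X-X'|+\mathbb E|Y-Y'|$ for independent integrable real variables, with $X',Y'$ copies of $X,Y$. Apply it pointwise to $u(r+t)$ and $u(r-s)$, and integrate. By (16),
$$
\mathbb E\|b_{s+t}\|\ge2-576\delta. \tag{17}
$$

For real $x,y,w$,
$$
|w-x-y|\le|x|+|y|+|w-x|+|w-y|-|x-y|-|w|. \tag{18}
$$
To see this, let $I$ be the interval with endpoints $x,y$, and $J$ the interval with endpoints $0,w$. The right hand side is the sum of the distances of the four endpoints to the other interval. This sum is at least $|\min I-\min J|+|\max I-\max J|$, which is at least $|w-x-y|$.

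Apply (18) pointwise to $b_s,b_t,b_{s+t}$. Each of the first four terms on the right integrates to at most $1$. By (16) and (17),
$$
\mathbb E\|T_sb_t-b_t\|=\mathbb E\|b_{s+t}-b_s-b_t\|\le585\delta. \tag{19}
$$

**Entropy of sums.** Let $K=\lfloor10^{-4}/\delta\rfloor\ge1$. Let $\Sigma_k$ be a sum of $k\le K$ independent copies of $s$, independent of $t$. Telescoping gives
$$
\|b_{\Sigma_k}\|\le k,\qquad\mathbb E\|b_{\Sigma_k+t}-b_{\Sigma_k}-b_t\|=\mathbb E\|T_{\Sigma_k}b_t-b_t\|\le585k\delta\le0.06. \tag{20}
$$

Define $\Omega(v,w)=\int|v|\wedge|w|$. This is the $\ell_2$ inner product of the indicators of the regions under $|v|$ and $|w|$. Hence
$$
2\mathbb E\,\Omega(b_t^+,b_{t'}^-)\le\mathbb E\,\Omega(b_t^+,b_{t'}^+)+\mathbb E\,\Omega(b_t^-,b_{t'}^-),
$$
and (11) and (16) give $\mathbb E\,\Omega(b_t,b_{t'})\le9\delta$. By the Cauchy–Schwarz inequality, $\mathbb E\,\Omega(v,b_t)\le\sqrt{9\delta\|v\|}$ for fixed $v$. Together with (20) and $\mathbb E\|b_t\|\ge1-9\delta/2$, this gives
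$$
\mathbb E\,\Omega(b_{\Sigma_k},b_t)\le0.03,\qquad\mathbb E\,\Omega(b_{\Sigma_k+t},b_t)\ge\mathbb E\|b_t\|-0.03-0.06\ge0.9.
$$

Round each summand up to a multiple of $r/(180d^2K)$, and denote rounded quantities by a tilde. By (15), rounding changes $b_\Sigma$ by at most $0.1$ in norm for any sum $\Sigma$ of at most $K$ terms.

Let $k<K$. The function $(t,a)\mapsto\Omega(b_a,b_t)$ takes values in $[0,1]$. Its mean is at least $0.8$ under the joint law of $(t,\tilde\Sigma_k+\tilde t)$, and at most $0.13$ under the product of the marginals. By Pinsker's inequality, the mutual information of this pair is at least $1/2$.

As in the entropy method for random walks [19], this mutual information equals the entropy of $\tilde\Sigma_{k+1}$ minus that of $\tilde\Sigma_k$. Since $\tilde\Sigma_K$ takes at most $180d^2K^2$ values,
$$
K/2\le\ln(180d^2K^2).
$$
Therefore $K=O(\ln(2d))$, and $\delta\ge10^{-4}/(K+1)$ proves the theorem. ∎

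## Appendix C: Proof of Theorem 2

By enlarging $A_d$, we may assume that $N$ is large in terms of $d$. We work on the events of Lemma 1(b) and Lemma 2. Their complements contribute $O(1/N)$ to the expected error.

**Bound of (6).** Take $t_1,\ldots,t_M\in\mathcal J$ and the function $g$ in (5). Let $a=\max_j\|F_{t_j}-g\|$ and $\xi=\|F_r-T_rg\|$. The definition of $\mathcal J$ gives $Z_r\le2\eta\ell/\kappa$, so
$$
a+\xi\le(1+5\eta/\kappa)\ell+O(\zeta)=(1+\delta_0/20)\ell+O(\zeta).
$$
Since $t_j\ge r$, we have $\|F_{t_j}-T_{t_j}g\|\le\xi$. With $b_t=T_tg-g$, it follows that $\|b_{t_j}\|\le a+\xi$ and
$$
\|F_{t_j}-F_{t_k}\|\le\min\{2a,\ \|b_{t_j}-b_{t_k}\|+2\xi\}\le a+\xi+\tfrac12\|b_{t_j}-b_{t_k}\|.
$$
Applying Theorem 1 to the empirical distribution of $t_1,\ldots,t_M$,
$$
\frac1{M^2}\sum_{j,k}\|F_{t_j}-F_{t_k}\|\le(2-\delta_0/2)(1+\delta_0/20)\ell+O(\zeta).
$$
Now draw the $t_j$ independently from any distribution $q$ on $\mathcal J$. Since $M\ge16/\delta_0$,
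$$
\sum_{s,t}q_sq_t\|F_s-F_t\|\le\frac{(2-\delta_0/2)(1+\delta_0/20)}{1-1/M}\,\ell+O(\zeta)\le(2-\eta)\ell+O(\zeta).
$$
By the minimax theorem, the minimum of (6) equals $\max_q\min_s\sum_tq_t\|F_s-F_t\|$. Hence it is at most $(2-\eta)\ell+O(\zeta)$.

**Bound of $e_H$.** Fix $t\in\mathcal T$, and let $\mathbb E_H$ average over the final draw only. In this step, $\preceq$ denotes an inequality up to $O(e_t/\ln N+\zeta)$. Every possible output $s$ has $L_s\le2L_t$, so $e_s=O(e_t+\zeta)$ by (2) and (3). Thus
$$
e_s\preceq L_s+2e_t-\kappa Z_t,\qquad\ell\le L_t\preceq e_t.
$$

Case 1: $t\notin\mathcal J$. Then
$$
\mathbb E_HL_H\le(1+\eta/2)\ell\le(1-\eta/4)(L_t+\kappa Z_t/2),
$$
and hence $\mathbb E_He_H\preceq(3-\eta/4)e_t-\kappa Z_t/2$.

Case 2: $t\in\mathcal J$. Then $e_{t_0}\preceq3e_t-\kappa Z_t$. The triangle inequality and the bound of (6) give $\sum_sp_se_s\preceq(3-\eta)e_t$. Hence $\mathbb E_He_H\preceq(3-\eta/2)e_t-\kappa Z_t/2$.

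In both cases, for large $N$,
$$
\mathbb E_He_H\le(3-\eta/5)e_t-\kappa Z_t/2+O(\zeta).
$$

**Return to the full sample.** By Lemma 1(b), Lemma 1(c) and (4),
$$
\|\hat f_H-f\|\le e_H+O(\zeta),\qquad e_t\le R_N(t)+10\varepsilon Z_t+O(\zeta).
$$
Since $30\varepsilon=\kappa/2$, the terms containing $Z_t$ have a nonpositive sum. Thus
$$
\mathbb E\|\hat f_H-f\|\le(3-\eta/5)\min_{t\in\mathcal T}R_N(t)+O(\zeta).
$$
Lemma 1(b) extends the minimum to $[N^{-3},1]$, which proves (7). Lemma 1(d) then gives the bound on $C^*(d)$. ∎

### A. Proof of Lemma 2

We use two lemmas, which are proved at the end of this appendix. The first lets a small Poisson sample imitate a larger one, in the spirit of Good–Toulmin extrapolation [20].

**Lemma 3.** *For every $\varepsilon\in(0,1)$, there is a finitely supported function $w$ on the nonnegative integers such that, for all $\lambda\ge0$,*
$$
\tfrac34(1-e^{-\lambda})\le1-\mathbb E\,w(\mathrm{Poi}(\varepsilon\lambda))\le\tfrac54(1-e^{-\lambda}).
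$$

**Lemma 4.** *Let $\Pi$ be a Poisson process with finite intensity measure, and let $0\le Y\le\bar Y\le\beta$ be functions of its points. Let $F=\sum_\Pi\bar Y$ and $Q=(\sum_\Pi Y^2)^{1/2}$, and let $Q^\circ$ be an independent copy of $Q$. For every real $y$, with $\rho=|F-y|$,*
$$
\mathbb E[Q\wedge\rho]+\mathbb E[Q^\circ\wedge\rho\wedge\beta]\ge c_1\mathbb EQ,
$$
*in which $c_1\in(0,1)$ is universal.*

Set $\kappa=(c_1/16)^3$ and $\varphi(u)=1-e^{-u^2}$. Define
$$
Y_t(x,X)=\frac{G_t(x-X)}m\mathbf 1(|x-X|\le\sqrt t\ln N),\qquad Q_t(x)=\Big(\sum_{X\in\Pi}Y_t^2(x,X)\Big)^{1/2},
$$
and let $Z_t=\int Q_t$. With $\mu$ the empirical measure of the validation block, let
$$
L_s=\max\Big\{0,\ \max_\chi\Big(\langle\chi,F_s\rangle-\int\chi\,d\mu\Big)\Big\}.
$$
Here $\chi$ ranges over the following two types of tests assigned to $s$.

**Tests of the first type.** For $t_1,\ldots,t_M\in\mathcal T$, let $V$ be the infimum over $g$ of the left hand side of (5). This is the distance from $(F_r,F_{t_1},\ldots,F_{t_M})$ to the subspace $\{(T_rg,g,\ldots,g)\}$ in the norm $\|v_0\|+\max_{j\ge1}\|v_j\|$.

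By the Hahn–Banach theorem, there are functions $|\psi_j|\le1$ and weights $a_j\ge0$ with $\sum_ja_j\le1$ such that, for every integrable $g$,
$$
\langle\psi_0,F_r-T_rg\rangle+\sum_{j=1}^Ma_j\langle\psi_j,F_{t_j}-g\rangle\ge V-2/N. \tag{21}
$$
The tolerance $2/N$ permits a measurable choice. Fix a countable dense set of points, each with its Hahn–Banach functional, and use the first point within distance $1/N$. Assign $\psi_j$ to $t_j$ for $j\ge1$.

**Tests of the second type.** For each $t\in\mathcal T$, we assign one more test to $s$. Let $z=F_s-F_t$. Partition $\mathbb R^d$ into a grid of cubes of side $\sqrt t\ln N$. Call a cube $A$ *light* if it contains at most $\sqrt N$ points of $\Pi$ and $\int_AF_s\le N^{-1/2}$. Let $I(x)$ be the indicator of the light cubes.

If $z(x)\neq0$, retain each $X\in\Pi'$ independently with probability $\varphi(\kappa Y_t(x,X)/|z(x)|)$. Let $\hat w(x)$ be the mean, over this thinning, of $w$ evaluated at the number of retained points. Define
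$$
\chi_{s,t}=\operatorname{sign}(z)\Big[1-\tfrac13\varphi(\kappa Q_t/|z|)-\tfrac13I\,(1-\hat w)\Big],
$$
with $\chi_{s,t}=0$ where $z=0$.

This test is bounded by a universal constant, which may exceed $1$. However, its mean given $\Pi$ is bounded by $1$, as we now show. Given $\Pi$, the number of retained points is $\mathrm{Poi}(\varepsilon\lambda)$, with
$$
\lambda=m\int\varphi(\kappa Y_t(x,X)/|z|)f(X)\,dX.
$$
Let $\mathbb E^\circ$ average over an independent copy $Q_t^\circ$ of $Q_t$. The Laplace functional of the Poisson process gives $1-e^{-\lambda}=\mathbb E^\circ\varphi(\kappa Q_t^\circ/|z|)$. By Lemma 3,
$$
\bar\chi:=\mathbb E[\chi_{s,t}\mid\Pi]=\operatorname{sign}(z)(1-\omega),\qquad\omega=\tfrac13\varphi(\kappa Q_t/|z|)+\theta I\,\mathbb E^\circ\varphi(\kappa Q^\circ_t/|z|), \tag{22}
$$
for some $\theta(x)\in[1/4,5/12]$. In particular, $0\le\omega\le3/4$.

**Concentration.** Each estimate in this step holds simultaneously for all indices, with failure probability $O(N^{-2})$.

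There are polynomially many tests. They are uniformly bounded and independent of the validation block. By Hoeffding's inequality, $\int\chi\,d\mu=\langle\chi,f\rangle+O(\zeta)$ for all of them.

Let $\beta=G_t(0)/m$ and $\rho=|F_t-f|$, and define
$$
\Gamma_t=\int\big(Q_t\wedge\rho+\mathbb E^\circ[Q_t^\circ\wedge\rho\wedge\beta]\big).
$$
Adding a point to $\Pi$ changes each of $e_t$, $\|F_t-T_tf\|$, $Z_t$ and $\Gamma_t$ by at most $2/m$. Compare $\Pi$ with a sample of exactly $m$ points, and use a Poisson tail bound and McDiarmid's inequality. This shows that all four quantities are within $O(\zeta)$ of their means. It also shows that the first two are within $O(\zeta)$ of $R_m(t)$ and $S_m(t)$.

Let $F_t^\circ$ be an independent copy of $F_t$. Given the union of the two processes, $F_t(x)-F_t^\circ(x)$ is a sum of the weights $G_t(x-X)/m$ with independent uniform signs. Its mean absolute value is at most the Euclidean norm of these weights. The truncation in $Y_t$ removes expected mass $O(\zeta)$, so
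$$
\mathbb E\|F_t-T_tf\|\le\mathbb E\|F_t-F_t^\circ\|\le2\mathbb EZ_t+O(\zeta).
$$
This proves (4), as well as $\|F_r-T_rf\|\le2Z_r+O(\zeta)$. Taking $g=f$ in (21) now gives $V\le\max_jL_{t_j}+2Z_r+O(\zeta)$, which proves (5).

For each $t$, at most $\sqrt N$ cubes have $\int_Af>4/\sqrt N$. By a Poisson tail bound, none of them is light. Hence every light cube satisfies $m_A:=\int_A|F_s-f|\le5/\sqrt N$.

Given $\Pi$, the quantity $\langle\chi_{s,t}-\bar\chi,F_s-f\rangle$ is a sum over light cubes of centered terms of size $O(m_A)$. Each term depends only on the points of $\Pi'$ in $A$ and its adjacent cubes. The terms therefore split into $3^d$ classes, each consisting of independent terms. Since $\sum_Am_A^2\le5e_s/\sqrt N$, Hoeffding's inequality gives
$$
|\langle\chi_{s,t}-\bar\chi,F_s-f\rangle|=O\Big(\sqrt{e_sN^{-1/2}\ln N}\Big)\le\frac{e_s}{\ln N}+O(\zeta). \tag{23}
$$
As $|\bar\chi|\le1$ and $|\psi_j|\le1$, this proves (2).

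**Proof of (3).** We first show that, where $z\ne0$,
$$
|F_s-f|-\bar\chi\,(F_s-f)\le2\rho-\min\{\rho,\ \omega\rho+|z|\}+\omega|z|. \tag{24}
$$
By symmetry, suppose $z>0$, and let $y=f-F_t$. If $y\ge z$, the left hand side is $(2-\omega)(y-z)\le2\rho-\omega\rho-z$. If $y<z$, it is $\omega(z-y)\le\omega z+\rho$. This proves (24).

Since $\varphi(u)\le u$, (22) gives $\omega|z|\le\kappa(Q_t+\mathbb EQ_t)/2$. Next, for every $q\ge0$,
$$
\varphi(\kappa q/|z|)\rho+|z|\ge\tfrac12\kappa^{2/3}(q\wedge\rho).
$$
This is immediate if $|z|\ge\kappa^{2/3}(q\wedge\rho)$. Otherwise, $\kappa q/|z|>\kappa^{1/3}$, so $\varphi(\kappa q/|z|)\ge\kappa^{2/3}/2$.

Apply this inequality with $q=Q_t$ and with $q=Q_t^\circ$. By (22) and (24),
$$
|F_s-f|-\bar\chi\,(F_s-f)\le2\rho-\frac{\kappa^{2/3}}8\big(Q_t\wedge\rho+I\,\mathbb E^\circ[Q_t^\circ\wedge\rho\wedge\beta]\big)+\frac\kappa2(Q_t+\mathbb EQ_t).
$$
This also holds where $z=0$, since the left hand side is then $\rho$.

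There are $O(\sqrt N)$ cubes that are not light, and the integral of $\beta$ over them is $O(\zeta)$. Thus $I$ can be replaced by $1$ after integration. Lemma 4 gives $\mathbb E\Gamma_t\ge c_1\mathbb EZ_t$, and $c_1\kappa^{2/3}/8=2\kappa$. Therefore
$$
e_s-\langle\bar\chi,F_s-f\rangle\le2e_t-\kappa Z_t+O(\zeta).
$$
Together with (23) and the definition of $L_s$, this proves (3). ∎

### B. Proof of Lemma 3

The functions $(1+u)e^{-u}P(u)$, with $P$ a polynomial, are dense in $C_0[0,\infty)$. Indeed, if a finite signed measure $\gamma$ annihilates them, then the analytic function $a\mapsto\int(1+u)e^{-au}d\gamma(u)$ vanishes with all its derivatives at $a=1$. Uniqueness of Laplace transforms gives $\gamma=0$.

Approximate $(1+u)(e^{-u/\varepsilon}-e^{-u})/u$ uniformly within $1/4$ by such a function. Then
$$
\big|e^{-u}(1+uP(u))-e^{-u/\varepsilon}\big|\le\frac u{4(1+u)}\le\frac{1-e^{-u/\varepsilon}}4.
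$$
Let $w(k)$ be $k!$ times the coefficient of $u^k$ in $1+uP(u)$, and set $u=\varepsilon\lambda$. ∎

### C. Proof of Lemma 4

Let $F^\circ,Q^\circ$ come from an independent copy of $\Pi$, and let $\tilde Q=(Q^2+Q^{\circ2})^{1/2}$. Condition on the union of the two processes. Then $F-F^\circ$ is a sum with independent uniform signs, whose coefficients have Euclidean norm at least $\tilde Q$.

The Paley–Zygmund inequality gives $|F-F^\circ|\ge\tilde Q/2$ with conditional probability at least $3/16$. By symmetry,
$$
\rho\ge\tilde Q/4\quad\text{with conditional probability at least }3/32. \tag{25}
$$
Let $v=\mathbb EQ^2$, and note that $\operatorname{Var}(Q^2)\le\beta^2v$.

Case 1: $v>128\beta^2$. Chebyshev's inequality gives $\mathrm P(Q^2<v/2)\le1/32$. By (25),
$$
\mathbb E[Q\wedge\rho]\ge\sqrt{v/2}\,/64\ge\mathbb EQ/91.
$$

Case 2: $v\le128\beta^2$. Then $\mathbb EQ^4\le129\beta^2v$. Taking expectations in
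$$
Q^2\le258\beta(Q\wedge\beta)+\frac{Q^4}{258\beta^2}
$$
gives $v\le516\beta\,\mathbb E[Q\wedge\beta]$. Since $Q\le Q\wedge\beta+Q^2/\beta$, we have $\mathbb EQ\le517\,\mathbb E[Q\wedge\beta]$. Finally, by (25),
$$
\mathbb E[Q\wedge\rho]+\mathbb E[Q^\circ\wedge\rho\wedge\beta]\ge\mathbb E[\tilde Q\wedge\rho\wedge\beta]\ge\tfrac3{128}\mathbb E[Q\wedge\beta].
$$
The two cases together prove the lemma. ∎

## Appendix D: Proof of Theorem 3

In this appendix, $M=\lfloor(\log_2d)/10\rfloor$, and the constants in $O(\cdot)$ are universal. By enlarging $C$, we may assume that $M$ exceeds any fixed constant. We use two lemmas, which are proved at the end.

**Lemma 5.** *There is a function $\Psi$ on $\mathbb R^d$ with $\int\Psi=0$ and $\|\Psi\|\le M$ such that, for all $s,t\in[0,8^M]$,*
$$
\Big|\,\|T_s\Psi-T_t\Psi\|-\sum_{i=1}^{2M}\big|(s-t)/2^i\big|_{\mathbb Z}\Big|\le\frac1M.
$$

**Lemma 6.** *If $M\ge60$ and $t\ge1$, then the function in (8) satisfies*
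$$
\frac1M\sum_{j=1}^M\Lambda(t-2^j)\ge2-\frac{60}M.
$$

**Reduction to one sample size.** For fixed $N$, both $\mathbb E\|\hat f_H-f\|$ and $R_N^*$ are Lipschitz functions of $f$ in the $\ell_1$ metric. Hence the set
$$
\mathcal O_k=\{f:\ \mathbb E\|\hat f_H-f\|>(3-C'/M)R_N^*\text{ for some }N\ge k\}
$$
is open. By Baire's theorem, it suffices to show that every $\mathcal O_k$ is dense, for a universal constant $C'$.

Fix a smooth compactly supported pdf $g$ that equals a positive constant near some closed cube $K$. Such pdfs are dense. We will find members of $\mathcal O_k$ arbitrarily close to $g$.

Let $\tau\to0$, and set $\alpha=4^M\tau\|\Delta g\|/2$, in which $\Delta$ is the Laplacian. Uniformly for $t\le8^M$, the function $(T_{t\tau}g-g)/\tau$ converges in $\ell_1$ to $t\Delta g/2$, which vanishes on $K$. Moreover, $\|T_ag-g\|$ is bounded away from zero when $a$ is. Therefore, for small $\tau$,
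$$
\|T_{t\tau}g-g\|\ge2^{M-1}\alpha\qquad\text{for all }t>8^M. \tag{26}
$$

**Placing copies of $\Psi$.** Choose a cube $E$ and bounded functions $V_0,\ldots,V_M$ supported in $E$ such that
$$
\int V_0=0,\qquad\|V_0-\Psi\|\le1/M,\qquad\|V_j-T_{2^j}\Psi\|\le1/M\quad(1\le j\le M).
$$
Take $E$ large enough that $\int_{E^c}|T_t\Psi|\le1/M$ for all $t\le8^M$. Let $\tau$ run through values for which $K$ is tiled by cubes $x_l+\sqrt\tau E$, $l=1,\ldots,J$. Define
$$
Pv(x)=\frac1J\sum_{l=1}^J\tau^{-d/2}v\Big(\frac{x-x_l}{\sqrt\tau}\Big),\qquad\nu=g+\alpha PV_0,\qquad U_j=g+\alpha PV_j.
$$
The map $P$ is a contraction and satisfies $T_{t\tau}P=PT_t$. It sends functions supported in $E$ isometrically to functions supported in $K$. The functions $PV_j$ are bounded uniformly in $\tau$, since $J\tau^{d/2}$ is constant.

By Lemma 5, for small $\tau$, all $1\le j\le M$ and all $t\le8^M$,
$$
\|\nu-U_j\|=\alpha(1+O(1/M)), \tag{27}
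$$
$$
\|T_{t\tau}\nu-U_j\|=\alpha\Big[t4^{-M}+\sum_{i=1}^{2M}\big|(t-2^j)/2^i\big|_{\mathbb Z}+O(1/M)\Big]. \tag{28}
$$
The terms with $i>2M$ in $\Lambda(t-2^j)$ sum to at most $t4^{-M}+2^{-M}$. Hence (28) is at least $\alpha[\Lambda(t-2^j)-O(1/M)]$. At $t=2^j$, it is $O(\alpha/M)$.

**Choice of the sample size.** Choose $N$ so that
$$
\sigma:=\big(N(4\pi\tau)^{d/2}\big)^{-1/2}\quad\text{satisfies}\quad\sigma\int\sqrt g=(12+o(1))\alpha.
$$
Then $\alpha$ is of order $N^{-2/(d+4)}$. Consider any pdf $f$ with $g/2\le f\le2g$.

Since $G_\tau^2=(4\pi\tau)^{-d/2}G_{\tau/2}$, the variance of $\hat f_\tau(x)$ is at least $\sigma^2(g(x)/2-o(1))$. Its summands are bounded by $o(\sigma)$. The central limit theorem and Fatou's lemma give
$$
S_N(\tau)\ge(\pi^{-1/2}-o(1))\,\sigma\int\sqrt g.
$$
Bounding the mean absolute deviation by the standard deviation gives $S_N(2\tau)\le2^{-d/4}\sigma\int\sqrt{2T_\tau g}$. Hence, for small $\tau$ and uniformly over these $f$,
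$$
S_N(\tau)\ge6\alpha,\qquad S_N(2\tau)\le\alpha/M. \tag{29}
$$

**Construction of the hard pdfs.** Fix $\tau$ and $N$. Divide $K$ into small congruent cubes, called cells, and divide each cell into $M$ equal slabs. A bar denotes the average over a cell.

For $1\le j\le M$, define a random function $f$ as follows. Outside $K$, let $f=g$. In each cell, choose one slab uniformly and independently. Let $f=\bar U_j+M(\bar\nu-\bar U_j)$ on that slab, and $f=\bar U_j$ on the others. Denote the law of $f$ by $\pi_j$.

Every realization has the same cell masses as $\nu$. For small $\tau$, it is therefore a pdf with $g/2\le f\le2g$ and $\|f-g\|=O(M\alpha)$.

We now let the cell size tend to zero. Averaged over $\pi_j$, the joint pdf of the samples equals $\prod_i\bar\nu(x_i)$ whenever no two points share a cell, with $\bar\nu=g$ outside $K$. Thus, for every $j$, the law of the samples converges in total variation to $\nu^{\otimes N}$.

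For a constant $y$, the average of $|y-f|$ over a cell is
$$
(1-1/M)|y-\bar U_j|+\big|(y-\bar U_j)/M-(\bar\nu-\bar U_j)\big|.
$$
This lies between $(1-2/M)|y-\bar U_j|+|\bar\nu-\bar U_j|$ and $|y-\bar U_j|+|\bar\nu-\bar U_j|$.

Uniformly over realizations and $t\in[1,8^M]$, the function $T_{t\tau}f$ converges in $\ell_1$ to $T_{t\tau}\nu$, and these limits are equicontinuous. Using (27) and (28), for small cells every realization therefore satisfies
$$
\|T_{t\tau}f-f\|\ge\alpha\big[1+(1-2/M)\Lambda(t-2^j)-O(1/M)\big],\qquad1\le t\le8^M, \tag{30}
$$
as well as $\|T_{2^j\tau}f-f\|\le\alpha(1+O(1/M))$. By Lemma 1(a) and (29),
$$
R_N^*\le\alpha(1+O(1/M)). \tag{31}
$$

**Bound of the error of the selector.** Define
$$
h_j(t)=\begin{cases}1+(1-2/M)\Lambda(t-2^j)&\text{if }1\le t\le8^M,\\3&\text{otherwise.}\end{cases}
$$
Every realization from $\pi_j$ satisfies $R_N(t\tau)\ge\alpha[h_j(t)-O(1/M)]$ for all $t>0$. For $t<1$, this follows from Lemma 1(a) and (29). For $1\le t\le8^M$, it follows from (30). For $t>8^M$, it follows from (26) and $\|f-g\|=O(M\alpha)$.

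Since $\sqrt{\ln N/N}=o(\alpha)$, Lemma 1(b) transfers this bound to $\|\hat f_{t\tau}-f\|$, simultaneously for $t\tau\in[N^{-3},N^3]$, with probability at least $1-1/N$. Outside this range, the error is at least $1$ for large $N$. For small bandwidths, this follows from $f\le2g$ and the volume argument in Appendix A. For large bandwidths, $\hat f$ puts vanishing mass on the support of $g$.

The functions $h_j$ are bounded, and the law of $H$ has the same limit for all $j$. By Lemma 6, for sufficiently small cells,
$$
\frac1M\sum_{j=1}^M\int\mathbb E_f\|\hat f_H-f\|\,d\pi_j(f)\ge\alpha\Big[\inf_{t>0}\frac1M\sum_{j=1}^Mh_j(t)-O(1/M)\Big]\ge\alpha(3-O(1/M)).
$$
Together with (31), this shows that some realization belongs to $\mathcal O_k$, for a universal $C'$. As $\tau\to0$, we have $N\to\infty$ and $\|f-g\|\to0$. Hence $\mathcal O_k$ is dense. ∎

### A. Proof of Lemma 5

Let $L=16^M$. For $1\le i\le2M$, let $\phi_i$ be a square wave on $[L,2L]$, equal to $1/(4L)$ and $-1/(4L)$ on alternating intervals of length $2^{i-1}$, and zero elsewhere. It has integral zero, norm $1/4$ and total variation $O(1)$. Define $\Psi_i=\int\phi_i(a)G_a\,da$. Then
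$$
T_s\Psi_i-T_t\Psi_i=\int\phi(a)G_a\,da,\qquad\phi=\phi_i(\cdot-s)-\phi_i(\cdot-t).
$$
Away from their ends, the two shifted waves differ by $1/(2L)$ on a fraction $2|(s-t)/2^i|_{\mathbb Z}$ of each period. Thus, for $s,t\le8^M$,
$$
\|\phi\|=|(s-t)/2^i|_{\mathbb Z}+O(2^{-M}).
$$

The triangle inequality gives $\|\int\phi(a)G_a\,da\|\le\|\phi\|$. For the reverse direction, push this signed density forward by $x\mapsto\ln(|x|^2/d)$, which cannot increase its norm. The result is the convolution of $\tilde\phi(u)=e^u\phi(e^u)$ with the law of $\ln(\chi_d^2/d)$.

The function $\tilde\phi$ has norm $\|\phi\|$ and total variation $O(L)$. Also, $\mathbb E|\ln(\chi_d^2/d)|=O(d^{-1/2})$. The convolution is therefore within $O(L/\sqrt d)=O(2^{-M})$ of $\tilde\phi$, and
$$
\|T_s\Psi_i-T_t\Psi_i\|=|(s-t)/2^i|_{\mathbb Z}+O(2^{-M}).
$$

Finally, let $\Psi$ be a sum of translates of $\Psi_1,\ldots,\Psi_{2M}$. The sets $\{T_t\Psi_i:t\le8^M\}$ are compact in $\ell_1$. If the translates are sufficiently far apart, the norms therefore add up to within $2^{-M}$. The total error is $O(M2^{-M})$, which is at most $1/M$ for large $M$. ∎

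### B. Proof of Lemma 6

Let $x_i=|t/2^i|_{\mathbb Z}$, and choose $k\ge0$ with $2^k\le t<2^{k+1}$. Then $x_{k+1}=1-t/2^{k+1}$ and $\sum_{i\ge k+2}x_i=t/2^{k+1}$, so $\Lambda(t)\ge1$.

The $i$-th term of $\Lambda(t-2^j)$ equals $x_i$ if $i\le j$, and is at least $|x_i-2^{j-i}|$ if $i>j$. Hence
$$
\Lambda(t-2^j)\ge\Lambda(t)+1-2\sum_{i>j}\big(x_i\wedge2^{j-i}\big).
$$

If $i\ge2$ and $x_i\le1/4$, then $x_i=x_{i-1}/2$. The sequence $(x_i)$ thus consists of at most $1+4\Lambda(t)\le5\Lambda(t)$ runs, along each of which it is repeatedly halved. On each run, $\sum\sqrt{x_i}\le1+\sqrt2$. Using $a\wedge b\le\sqrt{ab}$,
$$
\sum_{j=1}^M\sum_{i>j}\big(x_i\wedge2^{j-i}\big)\le(1+\sqrt2)\sum_i\sqrt{x_i}\le30\Lambda(t).
$$
The average in the lemma is therefore at least $1+(1-60/M)\Lambda(t)\ge2-60/M$. ∎
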